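# A Short Proof of the Accuracy of Modified Policy Iteration under Adversarial Attacks on Policy Evaluation

Claude

*Autonomous unpublished manuscript*

***Abstract*— Yekkehkhany, Feng, and Lavaei studied modified policy iteration on a finite discounted Markov decision process under the following attack. Each policy evaluation update is independently replaced, with a fixed probability less than one, by a bounded adversarial vector, while policy improvement and the stopping test remain exact. Their main theorem states that the output is nearly optimal with a prescribed confidence, provided that the attack is mild enough and each evaluation is long enough. We give a short, elementary proof of a stronger statement in the same model. The stopping test measures a Bellman residual, so one contraction inequality certifies the output whatever the adversary has done. A classical monotonicity argument shows that the method stops with probability one. The proof needs no concentration inequality or action gap. It removes the conditions on the expansion factor and the evaluation length, and it more than halves both error bounds. Under the original conditions, we also give a short derivation of the accompanying bound on the number of iterations.**

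***Index Terms*— Modified Policy Iteration; Adversarial Attack; Bellman Residual; Markov Decision Process.**

## I. Introduction and Related Work

Modified policy iteration [2] solves a discounted Markov decision process (MDP) by alternating a few evaluation updates with a greedy improvement of the policy. When the evaluation is delegated to remote servers, some updates may come back corrupted. It is then natural to ask whether the returned policy can be trusted.

Yekkehkhany, Feng, and Lavaei [1] model this situation by updates that contract the evaluation error with probability $p$ and may otherwise expand it by a factor $Q$. Their main result [1, Theorem 1] bounds the error at termination with a given confidence. Its proof bounds the evaluation error by a product of random factors and applies Hoeffding's inequality to the logarithm of that product. It then compares the improvement step with exact policy iteration through an action gap, and concludes with an error bound quoted from [3]. We know of no other proof of this theorem. A companion paper [4] treats attacked value iteration by a second-moment method.

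Two other lines of work suggest a shorter route. In dynamic programming, the Bellman residual of an arbitrary vector controls the loss of its greedy policy [3, Section 6.3], [5]. In fault-tolerant computing, the selective reliability approach lets a reliable outer iteration supervise an unreliable inner one [6]. Fixed-point certificates for MDPs [7] similarly separate checking an answer from computing it.

In this paper, we observe that the stopping test of [1] is already a reliable check of this kind. The accuracy of the output therefore follows in a few lines, with no analysis of the attacked updates. Probability is needed only for termination, where it suffices that a long run of unattacked updates eventually occurs. The ingredients are classical, and we prove them where they are used. The residual estimate is the a posteriori bound for contractions, as in [3], [5], and a version of it is quoted in [1] for the method without attacks. The termination argument uses the comparison with value iteration due to Puterman and Shin [2]. It also uses the known device of shifting by a constant vector to handle an arbitrary starting point; see [8] and [9, Section 2.5] for convergence from arbitrary starting points. Our contribution is to show that these facts give the whole of [1, Theorem 1] without its quantitative hypotheses.

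Section II fixes notation. Section III presents the attack model, proves the main theorem, and then separately rederives the iteration bound of [1]. Section IV compares the guarantees numerically, and Section V concludes.

## II. Problem Statement and Preliminaries

Let an MDP have a finite state space $\mathcal S$, a finite action space $\mathcal A$, and a discount factor $q\in(0,1)$. Action $u$ has a stochastic transition matrix $P_u$ and an expected reward vector $r_u$ with $\|r_u\|\le R$, where $R>0$. Throughout, $\|\cdot\|$ is the maximum norm, vector inequalities are entrywise, and $\mathbf 1$ is the all-ones vector. For $V\in\mathbb R^{\mathcal S}$ and a policy $\mu:\mathcal S\to\mathcal A$, put

$$
H_V(s,u)=r_u(s)+q(P_uV)(s),
$$

$$
(\mathcal B_\mu V)(s)=H_V(s,\mu(s)),\qquad (\mathcal TV)(s)=\max_{u\in\mathcal A}H_V(s,u).
$$

Thus $\mathcal B_\mu V\le\mathcal TV$, and $\mu$ is *greedy* for $V$ when equality holds. Since the matrices $P_u$ are stochastic, each operator $F\in\{\mathcal T,\mathcal B_\mu\}$ is monotone and satisfies

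$$
F(V+t\mathbf 1)=FV+qt\mathbf 1\quad(t\in\mathbb R),\qquad \|FV-FW\|\le q\|V-W\|. \tag{1}
$$

By the Bellman equations [3, Chapter 6], the fixed point of $\mathcal B_\mu$ is the value $V^\mu$ of the policy $\mu$, and the fixed point of $\mathcal T$ is the optimal value $V^*$. Because $\|FV\|\le R+q\|V\|$, these fixed points have norm at most $R/(1-q)$. A policy $\mu$ is *optimal* if $V^\mu=V^*$.

Modified policy iteration takes an integer $K\ge1$, a tolerance $\epsilon>0$, a policy $\mu_0$, and a vector $V_{0,0}$. Iteration $n\in\{0,1,\dots\}$ has two steps.

- *Evaluation:* Compute
$$
V_{n,k+1}=\mathcal B_{\mu_n}V_{n,k},\qquad k=0,\dots,K-1, \tag{2}
$$
and write $U_n=V_{n,K}$.

- *Improvement:* Choose $\mu_{n+1}$ greedy for $U_n$, and set
$$
V_{n+1,0}=\mathcal TU_n=\mathcal B_{\mu_{n+1}}U_n. \tag{3}
$$
If $\|V_{n+1,0}-U_n\|<\epsilon$, stop and return $V_{n+1,0}$ and $\mu_{n+1}$.

## III. Adversarial Attack Model and Analysis

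We use the model of [1], in which $V_{n,k}$ is written $\overline{\boldsymbol V}_k^{\overline\mu_n}$. Each update $(n,k)$ is independently labeled *clean* with probability $p\in(0,1]$ and *attacked* otherwise. We regard all labels as drawn in advance. A clean update follows (2). At an attacked update, the adversary chooses any $V_{n,k+1}$ such that

$$
\|V_{n,k+1}-V^{\mu_n}\|\le Q\,\|V_{n,k}-V^{\mu_n}\|,\qquad \|V_{n,k+1}\|\le\frac{R}{1-q}, \tag{4}
$$

where $Q\ge1$. As in [1], the improvement step, including its stopping test, is exact.

To state the result of [1], let $\delta$ be the smallest positive number of the form $(\mathcal TV^\mu)(s)-H_{V^\mu}(s,u)$ over all $\mu,s,u$, with $\delta=\infty$ if there is none. Put

$$
\lambda=p\log q+(1-p)\log Q,\qquad \eta=\min\Big\{\frac{\delta}{2q},\frac{\epsilon}{1+q}\Big\}.
$$

For $a\in(0,1]$, the hypotheses of [1, Theorem 1] are

$$
0<L<-\lambda,\qquad K\ge\max\left\{\frac{\log(1/a)\,\log^2(Q/q)}{2(L+\lambda)^2},\ \frac1L\log\frac{2R}{(1-q)\eta}\right\}. \tag{5}
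$$

Its conclusion is that, with confidence $1-a$, the terminal iteration $n$ satisfies

$$
\|V_{n+1,0}-V^*\|<\frac{2\epsilon}{1-q},\qquad \|V^{\mu_{n+1}}-V^*\|<\frac{4\epsilon}{1-q}.
$$

The following theorem implies this conclusion and does not assume (5).

**Theorem 1:** Consider the attacked method above with any $K\ge1$, $Q\ge1$, $p\in(0,1]$, and $\epsilon>0$, any initial policy and vector, and any adversary obeying (4).

(a) If the method stops at iteration $n$, then

$$
\|V_{n+1,0}-V^*\|<\frac{q\epsilon}{1-q},\qquad \|V^{\mu_{n+1}}-V^*\|<\frac{2q\epsilon}{1-q}.
$$

(b) The method stops with probability one.

*Proof:* (a) Write $W=V_{n+1,0}$, and let $X$ be either $V^*$ or $V^{\mu_{n+1}}$. By (3), $W$ is the image of $U_n$ under a $q$-contraction that fixes $X$. The stopping test therefore gives

$$
\|W-X\|\le q\|U_n-X\|<q\epsilon+q\|W-X\|.
$$

Hence both $V^*$ and $V^{\mu_{n+1}}$ are at distance less than $q\epsilon/(1-q)$ from $W$. This proves both bounds.

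(b) Let $M=\max\{R/(1-q),\|V_{0,0}\|\}$. Every iterate has norm at most $M$, by (4) and the inequality $R+qM\le M$. Put $c=2M/(1-q)$, and fix an integer $J\ge1$ with $6cq^J<\epsilon$. Disjoint blocks of $J$ iterations are independently free of attacks, each with probability $p^{KJ}>0$. So, almost surely, some block $n+1,\dots,n+J$ is free of attacks. We show that if the method reaches iteration $n+J$, it stops there.

For $0\le j\le J$, define

$$
Y_j=U_{n+j}-cq^{(K+1)j}\mathbf 1 .
$$

By (1) and the choice of $c$, we have $\mathcal TY_0-Y_0=\mathcal TU_n-U_n+2M\mathbf 1\ge0$.

Suppose that $Y_j\le\mathcal TY_j$ for some $j<J$, and write $\mathcal B=\mathcal B_{\mu_{n+j+1}}$. Equations (1)–(3) give $\mathcal BY_j=\mathcal TY_j$ and $Y_{j+1}=\mathcal B^{K+1}Y_j$. Since $Y_j\le\mathcal BY_j$, the sequence $(\mathcal B^iY_j)_{i\ge0}$ is nondecreasing, and so

$$
\mathcal TY_j\le Y_{j+1}\le\mathcal BY_{j+1}\le\mathcal TY_{j+1}. \tag{6}
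$$

By induction, (6) holds for all $j<J$. Iterating $Y_{j+1}\le\mathcal TY_{j+1}$ gives $Y_{j+1}\le\lim_i\mathcal T^iY_{j+1}=V^*$. Thus $\mathcal TY_j\le Y_{j+1}\le V^*$, which implies $\|V^*-Y_{j+1}\|\le q\|V^*-Y_j\|$.

Since $\|V^*-Y_0\|\le2M+c\le2c$, we obtain $\|V^*-U_{n+J}\|\le2cq^J+cq^J$. Consequently,

$$
\|\mathcal TU_{n+J}-U_{n+J}\|\le(1+q)\|U_{n+J}-V^*\|\le6cq^J<\epsilon,
$$

and the stopping test is passed. ∎

Part (a) alone replaces the proof of [1, Theorem 1], which takes the terminal iteration as given. Part (b) shows that this iteration exists. Because (a) holds on every sample path, no probability estimate has to be transferred from a fixed iteration to the random terminal one. Neither part uses the first inequality in (4).

Condition (5) remains useful for bounding how soon the method stops, which is the subject of [1, Theorem 2]. We rederive that bound next; it plays no role in Theorem 1. The reduction to a run of successes is that of [1]. We replace the explicit variance calculation there by a standard second-moment estimate in the style of Kac and Khasminskii. For waiting times of success runs, see [10, Chapter XIII].

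A *run of exact policy iteration* is a sequence of policies $\nu_0,\nu_1,\dots$ in which $\nu_{i+1}$ is greedy for $V^{\nu_i}$. We say that exact policy iteration *terminates within $N$ iterations* if every run, with any start and any tie-breaking, has an optimal policy among $\nu_0,\dots,\nu_{N-1}$. The argument of [1] also relies on this reading of ties, and on the bound on $V_{0,0}$ that we make explicit below.

**Theorem 2:** Assume (5) with $a\in(0,1)$, and let $\|V_{0,0}\|\le R/(1-q)$. Suppose that exact policy iteration terminates within $N$ iterations, and put $m=((1-a)^{-N}-1)/a$. Then the number $N_a$ of iterations of the attacked method satisfies

$$
\mathbb P\{N_a\ge m+x\}\le\frac{2m^2}{(m+x)^2}\qquad\text{for all }x>0.
$$

This is smaller than the bound $\big(a(1-a)^{-N}N^3+2m^2\big)/x^2$ of [1, Theorem 2].

*Proof:* Let $Z_{n,k}=q$ for a clean update and $Z_{n,k}=Q$ for an attacked one. Call iteration $n$ *good* if $\sum_{k=0}^{K-1}\log Z_{n,k}<-KL$. Hoeffding's inequality [11] states that the average of $K$ independent variables in an interval of length $\ell$ exceeds its mean by at least $t>0$ with probability at most $e^{-2Kt^2/\ell^2}$. Take $\ell=\log(Q/q)$ and $t=-L-\lambda$. By (5), the iterations are independently good with probability at least $1-a$. By independently relabeling some good iterations as bad, we may make this probability exactly $1-a$.

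All iterates have norm at most $R/(1-q)$. In a good iteration, (1), (4), and (5) therefore give

$$
\|U_n-V^{\mu_n}\|<\frac{2R}{1-q}e^{-KL}\le\eta.
$$

Each entry of $H_{U_n}$ then differs from the corresponding entry of $H_{V^{\mu_n}}$ by less than $\delta/2$, so $\mu_{n+1}$ is greedy for $V^{\mu_n}$. If $\mu_n$ is optimal, then also $\|\mathcal TU_n-U_n\|<(1+q)\eta\le\epsilon$, and the method stops. Hence $N_a\le\tau$, where $\tau$ is the number of trials needed to see $N$ consecutive good ones.

For an integer $i\ge0$, the event $\tau=i+N+1$ occurs exactly when $\tau>i$, trial $i+1$ is bad, and the next $N$ trials are good. Summing over $i$ gives

$$
a(1-a)^N\,\mathbb E[\tau]=\mathbb P\{N<\tau<\infty\}\le1-(1-a)^N,
$$

so $\mathbb E[\tau]\le m$. On the event $\tau>i$, the remainder $\tau-i$ is at most the waiting time for a fresh run after trial $i$. That waiting time is independent of the first $i$ trials and has the law of $\tau$. Therefore

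$$
\mathbb E[\tau^2]\le2\sum_{i\ge0}\mathbb E[(\tau-i)^+]\le2m\sum_{i\ge0}\mathbb P\{\tau>i\}\le2m^2.
$$

Markov's inequality applied to $\tau^2$ completes the proof. ∎

## IV. Numerical Example

The experiment in [1] uses $p=q=0.9$, $Q=1.5$, $R=1$, and $K=4$. Take $\epsilon=0.01$. Then $-\lambda<0.0543$ and $\eta\le0.01/1.9$, so (5) requires

$$
K>\frac{\log3800}{0.0543}>151
$$

for every admissible $a$ and $L$ and every action gap. The choice $K=4$ thus lies outside [1, Theorem 1]. Theorem 1 above does apply. With probability one, the method stops with a value error below $0.09$ and a policy loss below $0.18$. The corresponding bounds of [1], available when (5) holds, are $0.2$ and $0.4$.

For such a small $K$, our termination guarantee is only qualitative. Starting from $V_{0,0}=0$, the proof of Theorem 1(b) waits for $J=112$ consecutive iterations without an attack, and a given block has this property with probability $0.9^{448}$.

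## V. Conclusion and Future Work

In the attack model of [1], the exact stopping test by itself guarantees the accuracy of the output. Bounded attacks and independent clean updates of positive probability guarantee termination. The conditions on the expansion factor and the evaluation length enter only the bound on the number of iterations. Our argument does not cover an adversary who can also corrupt the improvement step or the stopping test. That setting, and realistic iteration bounds for small $K$, are natural next questions.
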